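\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\kappa\varkappa
\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\large On the Price of Unknown Means and Covariance Matrices\\
in Detection of Gaussian Sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Gaussian vector in $\mathbb R^n$, whose mean and covariance matrix range over a given set, is tested against standard white noise at a fixed false alarm probability $\alpha<1/2$. For a known alternative, minus the logarithm of the best miss probability is close to the Kullback--Leibler divergence. The \emph{price of uncertainty} is the smallest worst-case shortfall from that value which one detector can guarantee over the whole set. For every set with covariance matrices between $I$ and $\kappa I$, we determine the price up to multiplicative and additive constants depending only on $\alpha$ and $\kappa$. It is the sum of the usual fluctuation term for one alternative and a majorizing measure integral whose integrand is capped by the radius. If the covariance matrices are only bounded from below, a second geometric obstruction appears. For divergences of order at most $n$, the two obstructions give a necessary and sufficient condition for every subset to have the same minimax exponent as its least detectable member. We also find the order of the second term of the logarithmic minimax miss probability for a class of stationary signals with H\"older spectra.
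\end{abstract}

\section{Introduction and the Main Results}

\subsection{Problem Setting}

An observation $y\in\mathbb R^n$ obeys one of the hypotheses
\begin{equation}\label{model}
\mathcal H_0:\ y\sim\PP=\mathcal N(0,I),\qquad
\mathcal H_1:\ y\sim\Q_F=\mathcal N(a_F,M_F),\quad F\in\F .
\end{equation}
Here $\F$ is a nonempty set of pairs $F=(a_F,M_F)$ with $M_F$ positive definite. A detector is a Borel set $\D$ on which we decide for $\mathcal H_0$. It has level $\alpha$ if $\PP(\D)\ge1-\alpha$. The minimax miss probability is
$$
\beta(\alpha,\F)=\inf_{\D:\,\PP(\D)\ge1-\alpha}\ \sup_{F\in\F}\Q_F(\D).
$$
For one pair, Stein's lemma says that $-\ln\beta(\alpha,F)$ is close to the divergence
$$
D_F=D(\PP\|\Q_F)=\tfrac12\bigl[\ln\det M_F+\tr M_F^{-1}-n+(a_F,M_F^{-1}a_F)\bigr].
$$

Burnashev \cite{B22} asked for which sequences of sets $\F_n$ the uncertainty costs nothing in the exponent, that is,
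\begin{equation}\label{repl}
\ln\beta(\alpha,\F_n)=\sup_{F\in\F_n}\ln\beta(\alpha,F)+o(n).
\end{equation}
The case of zero means was studied earlier in \cite{ZP,B21}. The sufficient conditions in these papers make one likelihood ratio detector (LR-detector), matched to a pair $G$, serve the whole set. In \cite{B22} every other pair $F$ is required to satisfy
\begin{equation}\label{Bcond}
B(F,G):=I+M_F^{-1}-M_G^{-1}>0,\qquad
\E_{\PP}\frac{d\Q_F}{d\Q_G}\le e^{o(n)} .
\end{equation}

{\it Remark 1}. Theorem 1 of \cite{B22} also asserts that \eqref{Bcond} is necessary when arbitrary detectors are allowed. That assertion is incorrect, and we do not use it. Let $G=(a,I)$ and $F=(-a,I)$ with $|a|^2=n$. The expectation in \eqref{Bcond} equals $e^{2n}$. Yet the level $\alpha$ detector of the form $|(a,y)|\le z\sqrt n$ has miss probability $e^{-n/2+O(\sqrt n)}$ under both pairs, so \eqref{repl} holds.

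It thus remains to find what, in the geometry of $\F$, forces a loss on every detector, and how large the loss is. We measure it as follows.

{\bf Definition 1}. The \emph{price of uncertainty} of the set $\F$ is
\begin{equation}\label{price}
R(\alpha,\F)=\inf_{\D:\,\PP(\D)\ge1-\alpha}\ \sup_{F\in\F}\bigl[\ln\Q_F(\D)+D_F\bigr].
\end{equation}

For every subset $\mathcal G\subseteq\F$ we have
\begin{equation}\label{sub}
\ln\beta(\alpha,\mathcal G)\le-\inf_{F\in\mathcal G}D_F+R(\alpha,\F).
\end{equation}
Equality holds if $\mathcal G=\F$ and $D_F$ is constant on $\F$.

Criteria of this competitive type go back to Hoeffding's universal test for finite alphabets \cite{H} and were developed in \cite{FM,LM}. For general composite hypotheses the Stein exponent can be smaller than the least divergence \cite{MSW}; a variational formula for independent identically distributed observations is given in \cite{DS}. Geometric bounds on the signal strength needed to detect an unknown mean with constant error probabilities are obtained in \cite{ABDL,APV}. Our aim is a two-sided geometric estimate of \eqref{price}, valid for each $n$, with no convexity, symmetry or stationarity assumption.

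\subsection{Assumptions}

We use one of two conditions, with constants $L\ge1$ and $\kappa\ge1$.

{\bf I}. $M_F\ge L^{-1}I$ for all $F\in\F$.

{\bf II}. $I\le M_F\le\kappa I$ for all $F\in\F$.

Condition II describes an independent Gaussian signal of bounded spectrum added to the noise. It implies condition I with $L=1$.

Throughout, $\xi\sim\mathcal N(0,I)$. We write $\|A\|$ for the operator norm and $\|A\|_2$ for the Frobenius norm. For a vector $h$ and a symmetric matrix $A$ put
$$
X_{h,A}(y)=(h,y)+\tfrac12\bigl[(y,Ay)-\tr A\bigr].
$$
The variable $X_{h,A}(\xi)$ has mean zero and variance $|h|^2+\frac12\|A\|_2^2$. Let
$$
h_F=M_F^{-1}a_F,\qquad A_F=I-M_F^{-1},\qquad X_F=X_{h_F,A_F}.
$$
Then $\ln(d\Q_F/d\PP)=X_F-D_F$, and hence
\begin{equation}\label{RX}
R(\alpha,\F)=\inf_{\D}\ \sup_{F\in\F}\ \ln\E\bigl[e^{X_F(\xi)};\ \xi\in\D\bigr].
\end{equation}
The distance between two pairs is the standard deviation of their log-likelihood ratio under the noise:
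$$
d(F,G)^2=|h_F-h_G|^2+\tfrac12\|A_F-A_G\|_2^2,\qquad
\sigma=\sigma(\F)=\sup_{F\in\F}d\bigl(F,(0,I)\bigr).
$$
Under condition I,
\begin{equation}\label{basic}
\|A_F\|\le L,\qquad \|A_F-A_G\|\le L,\qquad \sigma^2\le2L\sup_{F\in\F}D_F .
\end{equation}
The last bound follows from $(k-1)^2\le2L(k-1-\ln k)$ for $0<k\le L$.

\subsection{Main results}

Let $\mathcal B(F,r)$ be the closed ball for the distance $d$.

{\bf Definition 2}. Put
\begin{equation}\label{Gamma}
\Gamma=\Gamma(\F)=\inf_{\mu}\ \sup_{F\in\F}\ \int_0^\infty
\min\biggl\{r,\ \sqrt{\ln\frac1{\mu(\mathcal B(F,r))}}\biggr\}\,dr ,
\end{equation}
where $\mu$ runs over finitely supported probability measures on $\F$ and $\ln(1/0)=\infty$.

Without the cap $r$, the integral is the Fernique--Talagrand majorizing measure integral. Taking a point mass for $\mu$ shows that $\Gamma\le\frac12(\operatorname{diam}\F)^2\le2\sigma^2$.

{\bf Theorem 1}. \textit{Let $0<\alpha<1/2$. There are $c,C>0$, depending only on $\alpha$, such that for every $n$ and every set $\F$ satisfying condition {\rm II} with $\sigma<\infty$,}
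\begin{equation}\label{T1}
c\,(\sigma+\Gamma)-C\ \le\ R(\alpha,\F)\ \le\ C\,(\sigma+\kappa\Gamma+\kappa).
\end{equation}

The term $\sigma$ is already present for a single pair, so $\Gamma$ is the contribution of the uncertainty. The upper bound is attained by a bank of at most $e^{4(\Gamma+1)}$ LR-detectors. The order of the factor $\kappa$ cannot be improved (\S\,4.3). Applying Theorem 1 to sublevel sets of the divergence gives bounds on the minimax miss probability itself.

{\bf Corollary 1}. \textit{Let $0<\alpha<1/2$ and let $\F$ satisfy condition {\rm II}. Put $D_*=\inf_{\F}D_F$ and $\F^s=\{F\in\F: D_F\le D_*+s\}$. Then, with $c,C>0$ depending only on $\alpha$,}
$$
\sup_{s>0}\bigl[c\,\Gamma(\F^s)-s\bigr]-C\ \le\ \ln\beta(\alpha,\F)+D_*\ \le\
\sup_{s>0}\bigl[C\kappa\,\Gamma(\F^s)-s\bigr]+C\bigl(\kappa+\sqrt{D_*}\bigr).
$$

Under condition I alone, a set of bounded diameter can have a price of order $n$ (\S\,4.3). This happens when the matrix $B$ of \eqref{Bcond} is negative, for nearby pairs, in many different directions.

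{\bf Definition 3}. Let $0<\epsilon<1$ and $\delta=\epsilon^2/(128L^2)$. Unit vectors are called \emph{almost orthogonal} if their pairwise inner products are at most $\delta$ in absolute value. For $G\in\F$ let
$$
\mathcal U^{\pm}(G,r)=\bigl\{u:\ |u|=1,\ (u,B(F,G)u)\le\pm\epsilon
\ \text{ for some }F\in\F\cap\mathcal B(G,r)\bigr\}.
$$
Let $W_\epsilon^{\pm}=W_\epsilon^{\pm}(\F)$ be the supremum of those $w\ge0$ for which some set $\mathcal U^\pm(G,\sqrt w)$ contains at least $e^w$ almost orthogonal vectors. If there is no such $w$, put $W_\epsilon^\pm=0$.

A volume estimate gives $W_\epsilon^-\le W_\epsilon^+\le n\ln3$.

{\bf Theorem 2}. \textit{Let $0<\alpha<1/2$ and $0<\epsilon<1$. There are $c,C>0$, depending only on $\alpha,\epsilon,L$, such that for every $n$ and every set $\F$ satisfying condition {\rm I} with $\sigma<\infty$,}
\begin{gather}
c\,(\sigma+\Gamma+W_\epsilon^-)-C\ \le\ R(\alpha,\F)\ \le\ C\,(1+\sigma+\Gamma+W_\epsilon^+),\label{T2}\\
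R(\alpha,\F)\ \le\ C\,(1+\sigma+\Gamma+W_\epsilon^-)+6\epsilon n .\label{T2b}
\end{gather}

On the exponential scale these bounds give an exact criterion. Let $H(\F,r)$ be the logarithm of the least size of an $r$-net in $\F$.

{\bf Corollary 2}. \textit{Fix $0<\alpha<1/2$. Let the sets $\F_n$ satisfy condition {\rm I} with a fixed $L$, and let $\sup_{\F_n}D_F=O(n)$. The following are equivalent.}

(a) \textit{Relation \eqref{repl} holds for every sequence of nonempty subsets of $\F_n$.}

(b) \textit{$R(\alpha,\F_n)=o(n)$, that is, one detector attains the exponent $D_F/n$, up to $o(1)$, uniformly in $F\in\F_n$.}

(c) \textit{$H(\F_n,r\sqrt n)=o(n)$ for every $r>0$, and $W_\epsilon^-(\F_n)=o(n)$ for every $\epsilon\in(0,1)$.}

\textit{If $D_F$ varies by $o(n)$ on $\F_n$, they are also equivalent to \eqref{repl} for $\F_n$ itself. If all $M_F\ge I$, then $W_\epsilon^-=0$ and only the entropy condition remains.}

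{\it Remark 2}. The results have three limitations. First, replacing $-D_F$ by $\ln\beta(\alpha,F)$ in \eqref{price} changes $R$ by $O(1+\sigma)$, by Theorem 2 for one pair. The loss relative to the Neyman--Pearson detector is therefore determined only up to that term. Second, the two sides of \eqref{T2} may have different orders when $W_\epsilon^+$ is much larger than $W_\epsilon^-$. Third, if $D_F$ varies by order $n$, Corollary 1 gives a necessary condition and a sufficient condition for \eqref{repl}, and their constants differ.

{\it Remark 3}. When only the mean is unknown, the differences $X_F-X_G$ are Gaussian. The analytic content of Theorem 1 is then close to known estimates of soft maxima \cite{CR} and of information-constrained suprema \cite{Liu} of Gaussian processes; see also \cite{PZ}, and \cite{Mo} for a metric formula in universal coding. With unknown covariance matrices, $X_F$ is a Gaussian chaos of order two, whose law is not symmetric. We then need a one-sided minoration, which is Theorem 3 below.

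Theorem 3 is proved in \S\,2. Theorems 1 and 2 and the corollaries are proved in \S\,3, and \S\,4 contains examples.

\section{Auxiliary Theorem}

From now on $c,C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated.

Let $X=X_{h,A}(\xi)$ have variance $v^2$, and let $A$ have eigenvalues $a_i\in[-L,L]$. For $|\lambda|\le1/(2L)$,
\begin{equation}\label{mgf}
\ln\E e^{\lambda X}=\frac{\lambda^2}2\bigl(h,(I-\lambda A)^{-1}h\bigr)
-\frac12\sum_i\bigl[\ln(1-\lambda a_i)+\lambda a_i\bigr].
\end{equation}
This equals $\frac12\lambda^2v^2(1+O(|\lambda|L))$ and is at most $\lambda^2v^2$. Chernoff's bound with $\lambda=\min\{\sqrt x/v,1/(2L)\}$ gives
\begin{equation}\label{tail}
\PP\{X>2v\sqrt x+2Lx\}\le e^{-x},\qquad x>0 .
\end{equation}

For a finite set $S$ of pairs, let $(Z_F)_{F\in S}$ be a centered Gaussian vector with $\E(Z_F-Z_G)^2=d(F,G)^2$, and put $g(S)=\E\max_SZ_F$. Besides the Gaussian Poincar\'e and concentration inequalities, we use four known results.

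(K1) \emph{Majorizing measure theorem} \cite{T87,Tbook}. Up to absolute factors, $g(S)$ equals
$$
\inf_\mu\max_{F\in S}\int_0^\infty\sqrt{\ln\frac1{\mu(\mathcal B(F,r))}}\,dr,
$$
where $\mu$ runs over probability measures on $S$. In particular, $g(S)\ge c\rho\sqrt{\ln|S|}$ if $S$ is $\rho$-separated (Sudakov's inequality).

(K2) \emph{Sudakov--Fernique inequality with shifts} \cite{V}. Let $Z,Z'$ be centered Gaussian vectors with $\E(Z_i-Z_j)^2\le\E(Z_i'-Z_j')^2$ for all $i,j$. Then $\E\max_i(m_i+Z_i)\le\E\max_i(m_i+Z_i')$ for all real $m_i$.

(K3) \emph{Chaining with mixed tails}. Suppose that $\PP\{|Y_F-Y_G|>2d(F,G)\sqrt x+2Lx\}\le2e^{-x}$ for all $F,G\in S$ and $x>0$. Fix $G\in S$ and $x\ge1$. Then, with probability at least $1-e^{-x}$,
$$
\max_{F\in S}|Y_F-Y_G|\le C\bigl(g(S)+L\ln|S|+\sqrt x\operatorname{diam}S+Lx\bigr).
$$
This is \cite[Theorem 3.5]{Dirk}, with a multiple of the discrete metric as the second metric, combined with the majorizing measure theorem. Integrating over $x$ bounds the expectation of the maximum by $C(g(S)+L\ln|S|)$.

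(K4) \emph{Transportation inequality} \cite{T96}. For every law $\nu$ with $D(\nu\|\PP)<\infty$ there is a pair $(\xi,U)$ with $\xi\sim\PP$, $\xi+U\sim\nu$ and $\E|U|^2\le2D(\nu\|\PP)$.

The next lemma, proved in the Appendix, relates $\Gamma$ to nets.

{\bf Lemma 1}. \textit{Let $\sigma<\infty$ and $\gamma=\Gamma+1$.}

(i) \textit{If $S\subseteq\F$ is a finite $\rho$-net, then $\Gamma\le\rho^2/2+Cg(S)$.}

(ii) \textit{There is a $4\sqrt\gamma$-net $S\subseteq\F$ with $\ln|S|\le4\gamma$ and $g(S)\le C\gamma$.}

(iii) \textit{Every finite $S'\subseteq\F$ satisfies $g(S')\le C\bigl(\gamma+\sqrt{\gamma\ln|S'|}\bigr)$.}

{\bf Theorem 3}. \textit{Let $S$ be a finite set of at least two pairs satisfying condition {\rm I}, with all distances at least $10L\sqrt{\ln|S|}$. Then}
$$
\E\max_{F\in S}X_F(\xi)\ge c\,g(S).
$$

Talagrand \cite{T92} proved Sudakov-type bounds for decoupled chaos, which is conditionally Gaussian. Ordinary decoupling, however, bounds only $\E\max X_F+\E\max(-X_F)$ from below. To isolate the first term we split $\xi$ unequally and use Fernique's device of fixing the law of the maximizer \cite{Fer}.

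{\bf Proof}. Let $\xi'$ be an independent copy of $\xi$, let $0<\theta\le1/2$, and put $b=\sqrt{1-\theta^2}$. The vector $b\xi+\theta\xi'$ is standard Gaussian, and
\begin{equation}\label{split}
X_F(b\xi+\theta\xi')=m_F(\xi)+\theta\,(h_F+bA_F\xi,\ \xi')+\theta^2X_{0,A_F}(\xi'),
\end{equation}
where $m_F(\xi)=X_{bh_F,\,b^2A_F}(\xi)$ has mean zero.

Fix $F\ne G$ in $S$ and write $d=d(F,G)$, so that $d>4L$. The function
$$
\phi(\xi)=|h_F-h_G+b(A_F-A_G)\xi|
$$
is $L$-Lipschitz, and $\E\phi^2\ge d^2$ because $b^2\ge1/2$. The Poincar\'e inequality gives $\E\phi\ge d-L\ge3d/4$. By concentration,
$$
\PP\{\phi<d/2\}\le e^{-d^2/(32L^2)}\le|S|^{-3}.
$$
Hence the event $\Omega$ that $\phi\ge d/2$ for all $F\ne G$ has probability at least $1/2$.

Let $\pi_F$ be the probability that the vector $Z$ has its maximum at $F$. Evaluating at that point gives
$$
\E\max_F(m_F+tZ_F)\ge\sum_F\pi_Fm_F+t\,g(S)
$$
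for all constants $m_F$ and $t\ge0$. Condition on $\xi$ and apply (K2), with $t=\theta/2$ on $\Omega$ and $t=0$ off $\Omega$. We obtain
$$
\E_{\xi'}\max_F\bigl[m_F(\xi)+\theta(h_F+bA_F\xi,\xi')\bigr]
\ge\sum_F\pi_Fm_F(\xi)+\frac\theta2\,g(S)\,\mathbf 1_\Omega .
$$
The weights $\pi_F$ do not depend on $\xi$, so the sum has mean zero. By \eqref{split},
$$
\E\max_FX_F\ge\frac\theta4\,g(S)-\theta^2\,\E\max_F\bigl(-X_{0,A_F}(\xi')\bigr).
$$
By \eqref{tail} and (K3), the last expectation is at most $C(g(S)+L\ln|S|)$. Sudakov's inequality and the separation give $L\ln|S|\le Cg(S)$. It remains to take for $\theta$ a small absolute constant.\qed

\section{Proofs of Theorems 1 and 2}

We write $R=R(\alpha,\F)$ and use the representation \eqref{RX}.

\subsection{Upper bounds}

The Gaussian integral in \eqref{Bcond} is evaluated in \cite[Lemma 2]{B22}. It is infinite unless $B>0$. We need a bound for the integral over a convex set, which allows $B$ to be indefinite.

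{\bf Lemma 2}. \textit{Let $X=X_{h,A}$, and let $v^2$ be the variance of $X(\xi)$. Suppose that $\epsilon>0$ and a seminorm $\psi$ satisfy}
\begin{equation}\label{semi}
(m,(I-A)m)\ge\epsilon|m|^2-\psi(m)^2,\qquad m\in\mathbb R^n .
\end{equation}
\textit{Then for every $t\ge0$,}
$$
\ln\E\bigl[e^{X(\xi)};\ \psi(\xi)\le t\bigr]\le v^2/\epsilon+t^2+\E\psi(\xi)^2 .
$$

{\bf Proof}. Let $K\subseteq\{\psi\le t\}$ be a compact set of positive measure, and let $\nu$ be the law with $d\nu/d\PP$ proportional to $e^X\mathbf 1_K$. With $(\xi,U)$ from (K4),
\begin{align*}
\ln\E[e^X;K]&=\E_\nu X-D(\nu\|\PP)\le\E\bigl[X(\xi+U)-\tfrac12|U|^2\bigr]\\
&=\E\bigl[(h+A\xi,U)-\tfrac12(U,(I-A)U)\bigr]\\
&\le\frac1{2\epsilon}\E|h+A\xi|^2+\frac12\E\psi(U)^2 .
\end{align*}
Here $\E|h+A\xi|^2\le2v^2$ and $\psi(U)\le t+\psi(\xi)$. Let $K$ increase to $\{\psi\le t\}$.\qed

In this subsection $\alpha\in(0,1)$ is arbitrary and $x=\ln(4/\alpha)$. Take the net $S$ of Lemma 1(ii) and put
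$$
\D_0=\Bigl\{y:\ \max_{G\in S}X_G(y)\le z\Bigr\},\qquad z=C(L\gamma+\sigma\sqrt x+Lx).
$$
By (K3), and by \eqref{tail} for one point of $S$, we have $\PP(\D_0)\ge1-\alpha/2$ for a suitable $C$. Given $F\in\F$, choose $G\in S$ with $d(F,G)^2\le16\gamma$. On $\D_0$,
\begin{equation}\label{res}
X_F\le z+X_{h,A},\qquad h=h_F-h_G,\quad A=A_F-A_G,\quad I-A=B(F,G).
\end{equation}

\emph{Theorem 1.} Here $L=1$ and $B(F,G)\ge\kappa^{-1}I$. Use the detector $\D_0$, and apply Lemma 2 with $\psi=0$, $t=0$ and $\epsilon=1/\kappa$. This gives
\begin{equation}\label{up1}
R\le C(\kappa\gamma+\sigma\sqrt x+x),
\end{equation}
which implies the upper bound in \eqref{T1}.

\emph{Theorem 2.} Fix one of the two signs and put $w=16\gamma+W_\epsilon^\pm$. For each $G\in S$ choose a maximal almost orthogonal family in $\mathcal U^\pm(G,\sqrt w)$. Since $w>W_\epsilon^\pm$, it has fewer than $e^w$ members. The union $\mathcal V$ of these families has at most $e^{2w}$ members. Define
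$$
\psi_+(m)^2=L\delta^{-2}\max_{u\in\mathcal V}(u,m)^2,\qquad
\psi_-(m)^2=\psi_+(m)^2+2\epsilon|m|^2,
$$
where an empty maximum is zero.

We check that \eqref{semi} holds for the matrix in \eqref{res} and the seminorm $\psi_\pm$. Let $|m|=1$. If $m\notin\mathcal U^\pm(G,\sqrt w)$, then $(m,B(F,G)m)>\pm\epsilon$, because $d(F,G)\le\sqrt w$. This suffices for either sign. If $m\in\mathcal U^\pm(G,\sqrt w)$, maximality gives $u\in\mathcal V$ with $|(u,m)|>\delta$. Then $\psi_\pm(m)^2\ge L$, while $(m,B(F,G)m)\ge1-L\ge\epsilon-L$.

The union bound gives $\PP\{\psi_+(\xi)^2>L\delta^{-2}(4w+2s)\}\le e^{-s}$ for all $s\ge0$. In particular, $\E\psi_+(\xi)^2\le L\delta^{-2}(4w+2)$. By \eqref{tail} with $A=I$, also $\PP\{|\xi|^2>2n+6x\}\le e^{-x}$. Therefore
$$
\D=\D_0\cap\{\psi_+(y)^2\le L\delta^{-2}(4w+2x)\}\cap\{|y|^2\le2n+6x\}
$$
has level $\alpha$. For this detector, \eqref{res} and Lemma 2 give
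\begin{equation}\label{up2}
\begin{aligned}
R&\le C_{\epsilon,L}\,(\gamma+W_\epsilon^++\sigma\sqrt x+x),\\
R&\le C_{\epsilon,L}\,(\gamma+W_\epsilon^-+\sigma\sqrt x+x)+6\epsilon n,
\end{aligned}
\end{equation}
according to the sign. These imply the upper bounds in \eqref{T2} and \eqref{T2b}.

\subsection{Lower bounds}

Let $\alpha<1/2$ and assume condition I. Take $F_1,\dots,F_J\in\F$, possibly with repetitions, and put $Y=\max_jX_{F_j}(\xi)$. Each function $|h_F+A_F\xi|$ is $L$-Lipschitz and has second moment at most $2\sigma^2$. The Poincar\'e and concentration inequalities give
$$
\operatorname{Var}Y\le\E\max_j|h_{F_j}+A_{F_j}\xi|^2\le C(\sigma^2+L^2\ln J).
$$
By Chebyshev's inequality, any level $\alpha$ set $\D$ meets the event $\{Y\ge\E Y-2\sqrt{\operatorname{Var}Y}\}$ in measure at least $1/4$. Since $\max_j\E[e^{X_{F_j}};\D]\ge J^{-1}\E[e^Y;\D]$, we get
\begin{equation}\label{low}
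R\ge\E\max_{j\le J}X_{F_j}-\ln J-C\bigl(1+\sigma+L\sqrt{\ln J}\bigr).
\end{equation}
In particular, $R\ge-C(1+\sigma)$. We now treat the three terms separately.

\emph{The term $\sigma$.} Let $v^2$ be the variance of $X_F$. By \eqref{mgf}, $X_F/v$ converges in law to $\mathcal N(0,1)$ along any sequence of dimensions and pairs with $v\to\infty$ and fixed $L$. Hence $\PP\{X_F\ge c_\alpha v\}\ge(1+2\alpha)/4$ once $v\ge v_0(\alpha,L)$. In that case every level $\alpha$ set satisfies
$$
\E[e^{X_F};\D]\ge\tfrac14(1-2\alpha)\,e^{c_\alpha v}.
$$
If $\sigma\le v_0$, we use $R\ge-C(1+\sigma)$ instead. In both cases
\begin{equation}\label{lowS}
R\ge c_\alpha\sigma-C_{\alpha,L}.
\end{equation}

\emph{The term $\Gamma$.} By \eqref{up2}, $R$ is finite. Put
$$
R_+=\max\{R,0\},\qquad k=1+(R_++\sigma)/L,\qquad \rho=\Lambda L\sqrt k,
$$
with a constant $\Lambda\ge15$ to be chosen. Let $S\subseteq\F$ be $\rho$-separated with $2\le|S|\le e^{2k}$. Theorem 3 applies to $S$, and \eqref{low} yields
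\begin{equation}\label{gS}
g(S)\le C_1(R_++\sigma+L\ln|S|)\le3C_1Lk ,
\end{equation}
where $C_1$ does not depend on $\Lambda$.

A $\rho$-separated set of $\lceil e^k\rceil$ points would satisfy both \eqref{gS} and Sudakov's bound $g(S)\ge c\Lambda Lk$. This is impossible for a large absolute $\Lambda$. Thus a maximal $\rho$-separated set has fewer points. It is a $\rho$-net with $g(S)\le3C_1Lk$. Lemma 1(i) gives $\Gamma\le CL^2k$. Since $R_+\le R+C(1+\sigma)$, we conclude that
\begin{equation}\label{lowG}
R\ge c\,\Gamma/L-C(\sigma+L).
\end{equation}

\emph{The term $W_\epsilon^-$.} Let $\mathcal U^-(G,\sqrt w)$ contain almost orthogonal vectors $u_1,\dots,u_J$ with $J\ge e^w$, and let $F_1,\dots,F_J$ be the corresponding pairs. Write $X_{F_j}-X_G=X_{h_j,A_j}$. Then
$$
(u_j,A_ju_j)\ge1+\epsilon,\qquad |h_j|^2+\|A_j\|_2^2\le2w .
$$
Changing the signs of the $u_j$, we may assume that $(h_j,u_j)\ge0$. Put $t=\sqrt{2\ln J}$. Comparing by (K2) with independent variables of variance $1-\delta$, we have
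\begin{equation}\label{maxu}
\E\max_j(u_j,\xi)\ge(1-\delta)t\qquad\text{for }J\ge J_0(\delta).
\end{equation}
Assume $J\ge J_0(\delta)$, and let $i$ be the random index of this maximum.

Given $i=j$, the law of $\xi$ has divergence $-\ln\PP\{i=j\}$ from $\PP$. Apply (K4) to each of these conditional laws. We obtain a representation $\xi=\zeta+U$, where $\zeta\sim\PP$ is independent of $i$. Since the entropy of $i$ is at most $\ln J$, we have $\E|U|^2\le t^2$. As $\E(u_i,\zeta)=0$, \eqref{maxu} gives $\E(u_i,U)\ge(1-\delta)t$. Hence
\begin{equation}\label{close}
\E|U-tu_i|^2\le2\delta t^2 .
\end{equation}

By independence, $\E X_{h_i,A_i}(\zeta)=0$, and so
$$
\E X_{h_i,A_i}(\xi)=\E(h_i+A_i\zeta,U)+\tfrac12\E(U,A_iU).
$$
If $U$ is replaced by $tu_i$, the first term on the right becomes nonnegative and the second becomes at least $(1+\epsilon)t^2/2$. We bound the errors of this replacement by \eqref{close} and the Cauchy--Schwarz inequality. The first error is at most $\sqrt{2\delta}\,t^2$, since $\E|h_i+A_i\zeta|^2\le2w\le t^2$. The second is at most $L\sqrt{2\delta}\,t^2$, since $\E|U+tu_i|^2\le4t^2$. As $\sqrt{2\delta}=\epsilon/(8L)$, their sum is at most $\epsilon t^2/4$. Using $\E X_G=0$, we get
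$$
\E\max_jX_{F_j}\ge\E X_{h_i,A_i}(\xi)\ge(1+\epsilon/2)\ln J .
$$
By \eqref{low}, $R\ge\epsilon w/4-C\sigma-C_{\epsilon,L}$. The same bound holds for $J<J_0(\delta)$, because $w$ is then bounded. Thus
\begin{equation}\label{lowW}
R\ge\epsilon W_\epsilon^-/4-C\sigma-C_{\epsilon,L}.
\end{equation}

Take a convex combination of \eqref{lowS}, \eqref{lowG} and \eqref{lowW}, with enough weight on \eqref{lowS} to make the coefficient of $\sigma$ positive. This gives the lower bound in \eqref{T2}. Its case $L=1$, $\epsilon=1/2$ gives the lower bound in \eqref{T1}. Theorems 1 and 2 are proved.\qed

\subsection{Proofs of the corollaries}

\emph{Corollary 1.} By \eqref{basic}, $\sigma(\F^s)^2\le2(D_*+s)$. The lower bound follows from Theorem 1 and
$$
\ln\beta(\alpha,\F)\ge\ln\beta(\alpha,\F^s)\ge R(\alpha,\F^s)-D_*-s .
$$

For the upper bound put $\tau=1+\sqrt{D_*}$ and $s_j=2^j\tau$, $j\ge0$. Let $\D$ be the intersection of the detectors of \eqref{up1} for the sets $\F^{s_j}$ at the levels $\alpha2^{-j-1}$. It has level $\alpha$. Since $\sigma(\F^{s_j})\le2^{1+j/2}\tau$, the terms $C(\sigma\sqrt x+x)$ for the $j$th set are at most
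$$
C_\alpha(j+1)2^{j/2}\tau\le s_j/4+C'_\alpha\tau .
$$
Given $F$, take the least $j$ with $F\in\F^{s_j}$. Then $D_F-D_*\ge s_j/2-\tau$, so
$$
\ln\Q_F(\D)+D_*\le\tfrac14\bigl[C\kappa\,\Gamma(\F^{s_j})-s_j\bigr]+C_\alpha(\kappa+\tau).
$$
The supremum of $C\kappa\,\Gamma(\F^s)-s$ over $s>0$ is nonnegative, and the claim follows.\qed

\emph{Corollary 2.} By \eqref{basic}, $\sigma=O(\sqrt n)$. For a single pair $\Gamma=W_\epsilon^\pm=0$, so Theorem 2 gives
\begin{equation}\label{one}
\ln\beta(\alpha,F)=-D_F+O(\sqrt n)
\end{equation}
uniformly in $F\in\F_n$.

Lemma 1(i) gives $\Gamma\le r^2n/2+C\sigma\sqrt{H(\F_n,r\sqrt n)}$. Together with Lemma 1(ii), this shows that the entropy condition in (c) is equivalent to $\Gamma=o(n)$. Hence (b) implies (c) by \eqref{T2}. Conversely, (c) implies (b) by \eqref{T2b}, since $\epsilon$ is arbitrary and $R\ge-C(1+\sigma)$. Also (b) implies (a), by \eqref{sub} and \eqref{one}.

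If $D_F$ varies by $o(n)$ on a set, then \eqref{one} shows that \eqref{repl} for that set is equivalent to its price being $o(n)$.

Now assume (a). Split $\F_n$ into at most $\lceil\sqrt n\rceil$ parts, on each of which $D_F$ varies by $O(\sqrt n)$. Applying (a) to the part with the largest price shows that the prices of all parts are uniformly $o(n)$. By \eqref{T2}, so are their quantities $\Gamma$ and $W_\epsilon^-$. Apply \eqref{up2} to each part at level $\alpha/\lceil\sqrt n\rceil$, so that $x=O(\ln n)$, and intersect the detectors. This gives $R(\alpha,\F_n)\le o(n)+6\epsilon n$ for every $\epsilon$, which is (b).

Finally, if all $M_F\ge I$, then $B(F,G)>0$ for all pairs, so $W_\epsilon^-=0$.\qed

\section{Examples. Particular cases}

In this section $\alpha<1/2$ is fixed and $n\to\infty$. Constants, including those implied by $\asymp$, may depend on $\alpha$ and on the parameters $s$ and $\lambda$ below.

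\subsection{Stationary signal with a H\"older spectral density}

For a function $\phi$ on $[0,\pi]$ let $\widehat\phi_k=\pi^{-1}\int_0^\pi\phi(\omega)\cos k\omega\,d\omega$, and let $T_n(\phi)$ be the $n\times n$ matrix with entries $\widehat\phi_{j-k}$. Fix $0<s<1$. Let $D_0=\frac n2(\ln\frac32-\frac13)$ be the divergence of the pair $(0,\frac32I)$, which corresponds to the flat spectrum $\phi\equiv1/2$. Let $\F_n$ consist of all pairs $F=(0,I+T_n(\phi))$ with
$$
0\le\phi\le1,\qquad|\phi(\omega)-\phi(\omega')|\le|\omega-\omega'|^s,\qquad D_F\ge D_0 .
$$
We show that
\begin{equation}\label{Hold}
\ln\beta(\alpha,\F_n)+D_0\ \asymp\ r_n:=
\begin{cases}
\sqrt n,& s>1/2,\\
\sqrt n\,\ln n,& s=1/2,\\
n^{1/(2s+1)},& s<1/2 .
\end{cases}
\end{equation}
Condition II holds with $\kappa=2$. The distance $d$ is equivalent to $\|T_n(\phi-\phi')\|_2$ and is at most $\sqrt n\,\|\phi-\phi'\|_\infty$.

For the upper bound, the classical entropy estimate for H\"older balls \cite{KT} gives $H(\F_n,r)\le C(\sqrt n/r)^{1/s}$. Let $\mu$ be the mixture, with weights proportional to $2^{-j}$, of the uniform measures on minimal $2^{-j}\sqrt n$-nets, $0\le j\le\log_2n$. Then
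$$
\Gamma\le1+\int_0^{\sqrt n}\min\bigl\{r,\ C(\sqrt n/r)^{1/(2s)}\bigr\}\,dr\le Cr_n .
$$
Since $\sigma=O(\sqrt n)$, Theorem 1 and \eqref{sub} give the upper bound in \eqref{Hold}.

For the lower bound let $\Lambda_{jl}$, $0\le l<2^j$, be the tent function of height one on the $l$th dyadic interval of length $\pi2^{-j}$. Choose $J$ with $2^J\asymp n^{1/(2s+1)}$, and consider
$$
\phi=t+c_s\sum_{j=0}^J2^{-js}\sum_l\pm\Lambda_{jl}.
$$
For small $c_s$ the second term is bounded by $1/4$ in absolute value. It also satisfies the H\"older condition, since $\sum_j2^{-js}\min\{1,2^j\eta\}\le C\eta^s$ for $\eta>0$. The divergence is continuous and increasing in the covariance matrix on $\{M\ge I\}$. So for each choice of signs some $t\in[1/4,3/4]$ gives $D_F=D_0$. We obtain a set $S'\subseteq\F_n$ with $\ln|S'|\le2^{J+1}\le Cr_n$.

The off-diagonal part $T_n^\circ(\phi)$ does not depend on $t$ and is linear in the signs. By Parseval's identity and the Cauchy--Schwarz inequality,
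$$
\|T_n^\circ(\Lambda_{jl})\|_2^2\ge\sum_{k\ne0}(n-|k|)\,(\widehat\Lambda_{jl})_k^2\ge\frac{n2^{-j}}{12}-1 .
$$
Hence (K2) gives
$$
g(S')\ge c\sum_{j,l}2^{-js}\|T_n^\circ(\Lambda_{jl})\|_2
\ge c\sqrt n\sum_{j\le J}2^{j(1/2-s)}\ge c\,r_n .
$$
Lemma 1(iii), applied with $S'$ in place of $\F$, shows that $\Gamma(S')\ge cr_n$. By Theorem 1,
$$
\ln\beta(\alpha,\F_n)+D_0\ge R(\alpha,S')\ge c\,r_n,
$$
which proves \eqref{Hold}.

\subsection{Unknown mean in an ellipsoid}

Let $M_F=I$, and let the mean range over the ellipsoid $\sum_{i\le n}a_i^2/b_i^2\le1$. Then
\begin{equation}\label{ell}
1+\Gamma\asymp1+\inf_{r>0}\Bigl[r^2+\Bigl(\sum_{i:\,b_i>r}b_i^2\Bigr)^{1/2}\Bigr].
\end{equation}
Indeed, let $E_r$ be the section spanned by the axes with $b_i>r$. The square root in \eqref{ell} has the order of $\E\sup_{a\in E_r}(a,\xi)$. An $r$-net of $E_r$ is a $2r$-net of the ellipsoid, so Lemma 1(i) gives the upper bound.

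Conversely, take $r=8\sqrt\gamma$ and project the net $S$ of Lemma 1(ii) onto $E_r$. The projection is an $r/2$-net of $E_r$. Comparing volumes gives $2^{\dim E_r}\le|S|\le e^{4\gamma}$. Hence
$$
\E\sup_{a\in E_r}(a,\xi)\le g(S)+\frac r2\sqrt{\dim E_r}\le C\gamma ,
$$
and \eqref{ell} follows.

For the Sobolev ellipsoid $b_i=\sqrt n\,i^{-s}$, Theorem 1 now gives $R\asymp\sqrt n$ for $s>1/2$ and $R\asymp n^{1/(2s+1)}$ for $0<s<1/2$. At $s=1/2$ it gives $R\asymp\sqrt{n\ln n}$, which is smaller than the value in \eqref{Hold}.

\subsection{Rank-one uncertainty in the covariance matrix}

Fix $0<\lambda<2$. Let $\F_n$ consist of the pairs $F_u$, $|u|=1$, with zero mean and $M^{-1}=2I-\lambda uu^T$. Condition I holds with $L=2$, all divergences are equal, and $\sigma\asymp\sqrt n$. The diameter is at most $\lambda$, so $\Gamma\le2$. Moreover,
$$
B(F_u,F_v)=I-\lambda uu^T+\lambda vv^T\ge(1-\lambda)I .
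$$

If $\lambda<1$, then $W_\epsilon^+=0$ for $\epsilon<1-\lambda$, and $R\asymp\sqrt n$. If $\lambda=1$, then $W_\epsilon^-=0$ for all $\epsilon$, and $R=o(n)$. If $\lambda>1$, take $\epsilon=\lambda-1$. Then $\mathcal U^-(F_v,\lambda)$ contains every unit vector orthogonal to $v$, and hence $e^{cn}$ almost orthogonal vectors. So $R\asymp n$.

Thus \eqref{repl} holds exactly when $\lambda\le1$, although changing $\lambda$ only rescales the distance $d$. This shows that the terms $W_\epsilon^\pm$ cannot be omitted from Theorem 2.

Finally, we check the factor $\kappa$ in Theorem 1. Let $e_1,\dots,e_n$ be the coordinate vectors, fix $r\ge1$, and take the pairs
$$
F_j=\bigl(\kappa re_j,\ I+(\kappa-1)e_je_j^T\bigr),\qquad j=1,\dots,n .
$$
They satisfy condition II, with $\sigma^2\le3r^2/2$ and $\Gamma\le3r^2$. Their common divergence is $D\ge\kappa r^2/2$. Under $\PP$ their likelihood ratios are independent and identically distributed, so the average of these ratios tends to $1$ in $L^1(\PP)$. Hence $\beta(\alpha,\F_n)\ge1-\alpha-o(1)$, and $R\ge\kappa r^2/2-1$ for large $n$.

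\medskip

\hfill{\large\sl Appendix. Proof of Lemma 1}

\medskip

(i) Take the measure $\mu$ on $S$ given by (K1). For $F\in\F$ choose $G\in S$ with $d(F,G)\le\rho$. The range $r\le\rho$ contributes at most $\rho^2/2$ to \eqref{Gamma}. For $r>\rho$ we have $\mathcal B(F,r)\supseteq\mathcal B(G,r-\rho)$, so that range contributes at most $Cg(S)$.

(ii) Choose $\mu$ for which all the integrals in \eqref{Gamma} are at most $\gamma$. Put $\ell_F(r)=-\ln\mu(\mathcal B(F,r))$ and $\rho=2\sqrt\gamma$. If $\ell_F(\rho)>\rho^2$, the integrand equals $r$ on $[0,\rho]$, and the integral is at least $2\gamma$. Hence $\ell_F(\rho)\le\rho^2$ for all $F$. The cap is then inactive for $r\ge\rho$, so
$$
\int_\rho^\infty\sqrt{\ell_F(r)}\,dr\le\gamma .
$$

Let $S\subseteq\F$ be a maximal set with all distances greater than $2\rho$. It is a $2\rho$-net. The balls of radius $\rho$ around its points are disjoint, so $\ln|S|\le\rho^2=4\gamma$.

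Let $p$ send each point of $\F$ to a nearest point of $S$, and let $\mu'$ be the image of $\mu$ under $p$. For $G\in S$, the map $p$ sends $\mathcal B(G,\rho)$ to $G$ and sends $\mathcal B(G,r/2)$ into $\mathcal B(G,r)$. Therefore
$$
\int_0^\infty\sqrt{\ln\frac1{\mu'(\mathcal B(G,r))}}\,dr
\le2\rho\sqrt{\ell_G(\rho)}+\int_{2\rho}^\infty\sqrt{\ell_G(r/2)}\,dr\le10\gamma .
$$
By (K1), $g(S)\le C\gamma$.

(iii) With the same $S$ and $p$,
$$
g(S')\le g(S)+\E\max_{F\in S'}(Z_F-Z_{p(F)})\le C\gamma+4\sqrt\gamma\,\sqrt{2\ln|S'|}.
$$
The lemma is proved.\qed

\end{document}
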